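# On the information erased by a causal noise filter of finite energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic signal is added to a Wiener noise on $[0,1]$, and the sum goes through a causal filter, that is, an adapted perturbation of the identity with finite mean energy. We ask what can be lost when the filter has no inverse. We determine exactly which operators occur as the Fisher information of the output at the zero signal. They are the operators $I-V$, where $V$ is nonnegative, of trace class, of norm less than one, and has a trivial germ at the time when the loss begins. The infimum of the energy needed is $-\log\det(I-V)$. We then show that no such filter erases a nonzero functional whose Tsirelson spectral set has at most $d$ points, and that the worst attenuation is a tower of exponentials of height $d+O(1)$.

**Keywords:** Stochastic analysis, Noise filtering, Fisher information, Tsirelson's spectral measure.

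**Mathematics Subject Classification:** 60H30; 60G35; 62B10.

## 1. Introduction

This paper studies a filtering model of Lassalle [8] beyond the invertible case. A deterministic signal $h$ of the Cameron–Martin space is corrupted by a real Brownian motion $B$. A *noise filter* $F^u(x)=x+u(x)$, where $u$ is adapted and has finite mean energy, turns the sum into the observation
$$Y^h=F^u(B+h),\qquad Y:=Y^0.$$
Under integrability hypotheses, Theorem 4.1 of [8] bounds a Tsirelson spectral mass of the density of $Y$. Equality holds exactly when the filter has a realizable inverse, and this inverse then gives an unbiased estimator of $h$. By Tsirelson's example [12], the inverse need not exist. We ask what is then left of the input, in two cases of study.

**(1)** Which operators can be the *Fisher information* $\mathcal J_u$ of the family $(Y^h)$ at $h=0$, and how much energy must a filter spend to produce a given one?

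**(2)** Can a filter *erase* a functional $f$ whose spectral set has at most $d$ points, in the sense that $\mathbb E[f|Y]=0$? If not, how close to zero can it bring $\mathbb E[f|Y]$?

For (1), the closest earlier result is the criterion of Üstünel [14, Theorem 7]. When the Girsanov exponential of $-u$ has mean one, the filter is invertible if and only if its energy equals twice the relative entropy of the law $p_Y$ of $Y$. For every filter, we prove the quantitative inequality
$$\mathbb E|u|^2-2\mathcal H(p_Y|\mu_W)\ \ge\ -\log\det\mathcal J_u .$$
There is also a second, local constraint: the loss $I-\mathcal J_u$ has a trivial germ at the time when it begins. In particular, a nonzero loss always has infinite rank. Theorem 4.1 shows that there are no further constraints, and that $-\log\det$ is the exact infimum of the energy for each admissible operator.

Log-determinants are classical as causal estimation errors of independent Gaussian signals (Duncan [2], Mayer-Wolf and Zakai [10]), and that formula is the starting point of our construction. The reduction of Fisher information by external noise has been studied as a privacy mechanism [3]. Our filters, however, have no external randomness. We extract it from fractional parts of the input, an idea which goes back to [12]. Adapted processes are known to be weakly dense among randomized ones [7], but this does not control conditional expectations. Indeed, filters with a positive delay are dense, and all of them are invertible.

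For (2), Theorem 5.1 shows that a nonzero functional of this kind is never erased. The attenuation is at most a tower of exponentials of height $d+O(1)$, and a single filter of finite energy reaches a tower of height $d$ for every $d$. To our knowledge, neither question has been considered before.

The paper is organized as follows. Section 2 fixes the notation and states the classical results that we use. Section 3 establishes the constraints on $\mathcal J_u$. Sections 4 and 5 treat (1) and (2). Section 6 returns to the spectral inequality of [8], whose gap is shown to control a real-time estimator, and to spectral random sets.

## 2. Preliminaries and notation

### 2.1. Notation for stochastic processes

Let $B$ be the coordinate process on $C([0,1],\mathbb R)$ under the Wiener measure $\mathbb P=\mu_W$, and let $(\mathcal F_t)$ be its augmented filtration. We enlarge the space when independent variables are needed.

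The Cameron–Martin space is $H$, with $|h|^2=\int_0^1\dot h_s^2\,ds$ and $\pi_th=h_{\cdot\wedge t}$. We write
$$\delta^Xh=\int_0^1\dot h_s\,dX_s,\qquad \delta=\delta^B,\qquad \mathcal E(\delta h)=e^{\delta h-|h|^2/2}.$$
Relative entropy is denoted by $\mathcal H$, mutual information by $\mathrm{MI}$, and the Fredholm determinant by $\det$. The total variation distance is the supremum of the differences over events.

### 2.2. The Tsirelson spectral measures

Let $f=\sum_nI_n(f_n)$ be the chaos expansion of $f\in L^2(\mu_W)$. The spectral measure $\rho_f$ (see [13], [8]) lives on the finite sets $S\subset[0,1]$. It gives mass $(\mathbb Ef)^2$ to $\emptyset$, and its $n$-point part is the image of $n!f_n^2\,dt_1\cdots dt_n$. Thus
$$\mathcal P_d:=\{f:\rho_f(\operatorname{Card}S>d)=0\}$$
is the sum of the chaoses of order at most $d$, and $\rho_f(S\subset[0,t])=\|\mathbb E[f|\mathcal F_t]\|_2^2$.

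### 2.3. The noise filter and its Fisher information

A *filter* is an adapted $H$-valued functional $u$ of $B$ with finite *energy* $\mathbb E|u|^2$. No other hypothesis is made unless stated. Its output is $Y=B+u$, with augmented filtration $(\mathcal G_t)$. Set
$$r_t=\dot u_t-\mathbb E[\dot u_t|\mathcal G_t],\qquad N_t=B_t+\int_0^tr_s\,ds,\qquad \Delta_t=\mathbb E\int_0^tr_s^2\,ds .$$
We call $\Delta=\Delta_1$ the *defect* of $u$. The stopped filter $\pi_tu$ has defect $\Delta_t$, and its output generates $\mathcal G_t$ together with the increments of $B$ after $t$.

The likelihood ratio of $Y^{\epsilon h}$ with respect to $Y$ is $\mathbb E[\mathcal E(\epsilon\delta h)|Y]$, so the score at $\epsilon=0$ is $\mathbb E[\delta h|Y]$.

**Definition 2.1.** The *Fisher information* of $u$ is the operator $\mathcal J_u$ on $H$ given by
$$\langle\mathcal J_uh,k\rangle=\mathbb E\big[\,\mathbb E[\delta h|Y]\;\mathbb E[\delta k|Y]\,\big].$$
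The *loss* of $u$ is $V_u=I-\mathcal J_u$.

### 2.4. Classical results

**(F1)** The innovation $N$ is a $(\mathcal G_t)$-Brownian motion, and every square integrable $(\mathcal G_t)$-martingale is a constant plus a stochastic integral with respect to $N$ [5].

**(F2)** We have $2\mathcal H(p_Y|\mu_W)=\mathbb E|u|^2-\Delta$ ([4], [9, Chapter 7]).

**(F3)** Let $Z$ be a centered Gaussian element of $H$ with covariance $C$, independent of $B$, and let $X=B+Z$. There is a square integrable kernel $K$ such that $\mathbb E[\dot Z_t|X_s,s\le t]=\int_0^tK(t,s)\,dX_s$. With $\mathsf KX:=\int_0^\cdot\int_0^tK(t,s)\,dX_s\,dt$, we have
$$\mathbb E|Z-\mathsf KX|^2=\log\det(I+C)$$
([2], [10, Section 4]). As an operator on $H$, $\mathsf K$ is Volterra and Hilbert–Schmidt, so $I-\mathsf K$ is invertible.

**(F4)** Let $G$ be a centered Gaussian process with $\operatorname{Var}\delta^Gh=\langle\Gamma h,h\rangle$, where $\Gamma\ge cI$, $c>0$, and $\Gamma-I$ is of trace class. For $k\in H$, the laws of $G$ and $G+k$ are within $c^{-1/2}|k|$ in total variation. The law of $G+k$ is continuous in total variation when $k$ varies in $H$ and $\Gamma$ varies in trace norm. Both facts follow from the Gaussian density formulas [1, Chapters 2 and 6] and Pinsker's inequality.

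**(F5)** For $f\in\mathcal P_d$, we have $\|f\|_4\le3^{d/2}\|f\|_2$ [6, Chapter 5].

## 3. The Fisher information associated to a noise filter

We start with a form of the filtering equation of [5].

**Lemma 3.1.** *Let $f=\mathbb Ef+\int_0^1a_s\,dB_s\in L^2$ and $f_t=\mathbb E[f|\mathcal F_t]$. Then*
$$\mathbb E[f|\mathcal G_t]=\mathbb Ef+\int_0^tb_s\,dN_s,\qquad b_s=\mathbb E[a_s+f_sr_s|\mathcal G_s].$$

**Proof.** A square integrable integrand $b$ exists by (F1). For every bounded $(\mathcal G_t)$-predictable $\phi$,
$$\mathbb E\int\phi_sb_s\,ds=\mathbb E\Big[f\int\phi\,dN\Big]=\mathbb E\int\phi_s(a_s+f_sr_s)\,ds.\qquad\square$$

**Proposition 3.1.** *For every filter, $V_u$ is the covariance operator of $u-\mathbb E[u|Y]$. It is therefore nonnegative and of trace class. Moreover,*
$$-\log\det\mathcal J_u\le\Delta=\mathbb E|u|^2-2\mathcal H(p_Y|\mu_W).\tag{3.1}$$
*In particular, $\mathcal J_u\ge e^{-\Delta}I$.*

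**Proof.** Since $\delta^Yh=\delta h+\langle u,h\rangle$ is a function of $Y$,
$$\delta h-\mathbb E[\delta h|Y]=-\langle u-\mathbb E[u|Y],h\rangle .$$
This gives the first assertion.

Let $h_1,\dots,h_d$ be orthonormal, let $a_t=(\dot h_i(t))_{i\le d}$, and put
$$\xi_t=\int_0^ta_s\,dB_s,\qquad\hat\xi_t=\mathbb E[\xi_t|\mathcal G_t],\qquad e_t=\xi_t-\hat\xi_t.$$
Since $\mathbb E[r_t|\mathcal G_t]=0$, Lemma 3.1 gives $d\hat\xi_t=b_t\,dN_t$ with $b_t=a_t+\mathbb E[e_tr_t|\mathcal G_t]$. For $\epsilon>0$, set
$$P_t=\epsilon I+\mathbb E\,\xi_t\xi_t^T,\qquad\hat P_t=\epsilon I+\mathbb E\,\hat\xi_t\hat\xi_t^T,\qquad x_t=P_t^{-1}a_t .$$
Then $P_t=\hat P_t+\mathbb E\,e_te_t^T$. For almost every $t$, omitting the time index,
$$\begin{aligned}\frac d{dt}\log\det P&=2x\cdot a-x^TPx\\&=\mathbb E\big[2x\cdot b-x^T\hat Px\big]+\mathbb E\big[-2r\,(x\cdot e)-(x\cdot e)^2\big]\\&\le\mathbb E\big[b^T\hat P^{-1}b\big]+\mathbb Er^2=\frac d{dt}\log\det\hat P+\mathbb Er^2 .\end{aligned}$$
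Integrating and letting $\epsilon\to0$ gives $\det(\langle\mathcal J_uh_i,h_j\rangle)_{i,j\le d}\ge e^{-\Delta}$. Taking the $h_i$ from an eigenbasis of $V_u$ and letting $d\to\infty$ yields (3.1). The last assertion follows because the eigenvalues of $\mathcal J_u$ lie in $[0,1]$. $\square$

**Definition 3.1.** The *onset* of a nonnegative operator $V\ne0$ on $H$ is $\tau=\max\{t:V\pi_t=0\}<1$. We say that $V$ has a *trivial germ* if
$$\bigcap_{t>\tau}\overline{V^{1/2}\pi_tH}=\{0\}.$$
By convention, the zero operator has a trivial germ.

If $V$ is the covariance of a centered $H$-valued variable $Z$, the condition says that the closed linear spans of $(Z_s)_{s\le t}$ decrease to $\{0\}$ as $t\downarrow\tau$. It forces each $V^{1/2}\pi_tH$ with $t>\tau$ to be infinite dimensional, since these spaces are nested and nonzero.

**Proposition 3.2.** *The loss of every filter has a trivial germ.*

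**Proof.** Assume $V_u\neq0$. The map $V_u^{1/2}h\mapsto\delta h-\mathbb E[\delta h|Y]$ is an isometry. An element of the intersection therefore corresponds to an $L^2$ limit $\chi$ of variables
$$\chi_n=\xi_n-\mathbb E[\xi_n|Y],$$
where $\xi_n$ is $\mathcal F_{t_n}$-measurable and $t_n\downarrow\tau$. We must show that $\chi=0$.

Since $V_u\pi_\tau=0$, we have $\mathcal F_\tau\subset\mathcal G_1$. As $\mathbb E[\chi|Y]=0$, this gives $\mathbb E[\chi|\mathcal F_\tau]=0$. By the right continuity of $(\mathcal F_t)$,
$$\|\mathbb E[\chi_n|\mathcal F_{t_n}]\|_2\to0.\tag{3.2}$$

Let $Y^-$ and $B^-$ be the paths up to $t_n$, and let $Y^+$ be the increments of $Y$ after $t_n$. Let $q_n(Y,dx)$ be the conditional law of $\xi_n$ given $Y^-$. Denote by $P_n$ the law of $(Y,\xi_n)$, and set $Q_n(dy,dx)=p_Y(dy)\,q_n(y,dx)$. Applying (F2) conditionally on $B^-$, with Wiener measure on $[t_n,1]$ as the reference, we get
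$$\begin{aligned}\mathcal H(P_n|Q_n)&=\mathrm{MI}(\xi_n;Y^+\,|\,Y^-)\le\mathrm{MI}(B^-;Y^+)\\&\le\mathbb E\,\mathcal H\big(\operatorname{Law}(Y^+|B^-)\,\big|\,\mu_W\big)\le\tfrac12\mathbb E|u|^2 .\end{aligned}\tag{3.3}$$

Define
$$g_n(y,x)=\mathbb E[\chi_n\operatorname{sgn}(\xi_n-x)\,|\,Y=y].$$
This is a conditional covariance of two nondecreasing functions of $\xi_n$, so $g_n\ge0$. Moreover,
$$\int g_n\,dQ_n=\mathbb E\Big[\chi_n\int\operatorname{sgn}(\xi_n-x)\,q_n(Y,dx)\Big]\to0$$
by (3.2), because the inner integral is $\mathcal F_{t_n}$-measurable and bounded by one.

Hence $g_n\to0$ in $Q_n$-probability. The inequality $P_n(A)\log(1/Q_n(A))\le\mathcal H(P_n|Q_n)+\log2$ and (3.3) give the same convergence in $P_n$-probability. Since $g_n(Y,\xi_n)\le\mathbb E[|\chi_n|\,|Y]$ is bounded in $L^2$, we obtain $\int g_n\,dP_n\to0$.

Finally, let $\chi_n'$ be a copy of $\chi_n$ which is conditionally independent of it given $Y$. Then
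$$\int g_n\,dP_n=\mathbb E[\chi_n\operatorname{sgn}(\chi_n-\chi_n')]=\tfrac12\mathbb E|\chi_n-\chi_n'|\ge\tfrac12\mathbb E|\chi_n| .$$
Thus $\chi=0$. $\square$

**Remark 3.1.** Signals are also identifiable globally, already from the mean of the output. Indeed,
$$\frac d{dt}\mathbb EY^h_t=\dot h_t+\mathbb E[\dot u_t\,\mathcal E(\delta\pi_th)],$$
and $h\mapsto\mathcal E(\delta h)\in L^2$ is Lipschitz on bounded sets. If $\mathbb EY^h=\mathbb EY^k$, then $|\dot h_t-\dot k_t|^2\le c\,\mathbb E[\dot u_t^2]\,|\pi_t(h-k)|^2$, and Gronwall's lemma gives $h=k$.

## 4. First application: realizable losses and their energy cost

We now prove the converse of Propositions 3.1 and 3.2. Adding an independent Gaussian perturbation would produce the desired loss. We replace its coefficients, one at a time, by oscillating functions of earlier and earlier parts of the input. A fixed point argument then removes the resulting error.

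**Lemma 4.1.** *For a random element $X$ of a Polish space and a real $\alpha\in L^2$, put $q(X,\alpha)=\|\mathbb E[\alpha|X]\|_2^2$.*

*(i) We have $|q(X,\alpha)^{1/2}-q(X,\alpha')^{1/2}|\le\|\alpha-\alpha'\|_2$.*

*(ii) If $\|\alpha\|_4,\|\alpha'\|_4\le c$ and the laws of $(X,\alpha)$ and $(X',\alpha')$ are within $\eta$ in total variation, then $|q(X,\alpha)-q(X',\alpha')|\le6c^2\sqrt\eta$.*

**Proof.** Part (i) is clear. For (ii), couple the two pairs so that they agree outside an event of probability at most $\eta$. Let $\phi(X)$ be $\mathbb E[\alpha|X]$ truncated to $[-R,R]$. Then
$$\begin{aligned}q(X',\alpha')&\ge\mathbb E[2\alpha'\phi(X')-\phi(X')^2]\\&\ge\mathbb E[2\alpha\phi(X)-\phi(X)^2]-4Rc\eta^{3/4}-R^2\eta .\end{aligned}$$
The last expectation is at least $q(X,\alpha)-c^4/R^2$. Take $R=c\eta^{-1/4}$, and then exchange the two pairs. $\square$

Until Theorem 4.1, fix a nonzero trace class operator $V\ge0$ with $\|V\|<1$, with onset $\tau$ and with a trivial germ. Put $C=V(I-V)^{-1}$ and $H_0=(\ker V)^\perp$.

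**The directions of the perturbation.** By taking orthogonal complements in Definition 3.1, we see that the $x\in H_0$ such that $\pi_tV^{1/2}x=0$ for some $t>\tau$ form a dense subspace of $H_0$. The same holds for $C^{1/2}=V^{1/2}(I-V)^{-1/2}$. Choose an orthonormal basis $(e_j)_{j\ge1}$ of $H_0$ in the latter subspace, and set
$$g_j=C^{1/2}e_j,\qquad w_j=|g_j|>0,\qquad\lambda=\sum_jw_j^2=\operatorname{tr}C.$$
There are times $s_1\ge s_2\ge\dots>\tau$ with $\pi_{s_j}g_j=0$. The operator $T:\ell^2\to H$, $Tx=\sum_jx_jg_j$, satisfies $TT^*=C$.

We next choose orthonormal vectors $k_j\in\pi_{s_j}H$ such that
$$\text{no nontrivial linear combination of the }T^*k_j\text{ is finitely supported.}\tag{4.1}$$
Given $k_1,\dots,k_{n-1}$, let $H'=\pi_{s_n}H\cap\{k_1,\dots,k_{n-1}\}^\perp$. Since $\ker T^*=\ker V$, the space $T^*H'$ is infinite dimensional. It is linearly isomorphic to a Hilbert space, so its algebraic dimension is uncountable. It is therefore not contained in the span of $T^*k_1,\dots,T^*k_{n-1}$ and the finitely supported sequences, and $k_n$ can be chosen.

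**The parameters.** Let $\mathfrak A$ be the space of real matrices with
$$\|A\|_w:=\lambda\sup_{i,j}\frac{|A_{ij}|}{w_iw_j}<\infty .$$
It is a Banach algebra, and $\|\cdot\|_w$ dominates the Hilbert–Schmidt norm. On bounded subsets of $\mathfrak A$, entrywise, Hilbert–Schmidt and operator norm convergence coincide, by dominated convergence.

Fix $\gamma\in(0,1/3]$, and let
$$\mathcal K=\{A:\|A\|_w\le\gamma,\ A_{ij}=0\text{ for }i>j\}.$$
With the entrywise topology, $\mathcal K$ is convex and compact. Put $D=\operatorname{diag}(w_j)$ and $\varepsilon^2=\gamma/(3\lambda)$, so that $\|\varepsilon^2D^2\|_w=\gamma/3$.

A *seed* is an i.i.d. sequence $\theta_j=(\alpha_j,\beta_j)$ of standard Gaussian pairs, which may depend on $B$. For a seed and $A\in\mathcal K$, define
$$\Theta=(I+A)\alpha+\varepsilon D\beta,\qquad Z=\sum_i\Theta_ig_i=\sum_jZ_j,\qquad X=B+Z,$$
where
$$Z_j=\alpha_jg_j^A+\varepsilon w_j\beta_jg_j,\qquad g_j^A=g_j+\sum_{i\le j}A_{ij}g_i .$$
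We have $|g_j^A|\le(1+\gamma)w_j$ and $\pi_{s_j}Z_j=0$. Both series for $Z$ converge in $L^2$. The covariance of $\Theta$ is the invertible operator
$$\Sigma(A)=(I+A)(I+A)^T+\varepsilon^2D^2 .$$
Set $M(A)_{ij}=\mathbb E\operatorname{Cov}(\Theta_i,\Theta_j|X)$ and $Q=T^*T$. For a seed $\theta^0$ independent of $B$, Gaussian conditioning shows that this matrix is
$$M^0(A)=(\Sigma(A)^{-1}+Q)^{-1}.\tag{4.2}$$

**Lemma 4.2.** *For every $\eta>0$ there is a seed such that each $\theta_j$ is an even function of $\delta k_j$, the entries of $M$ are continuous on $\mathcal K$, and $\|M(A)-M^0(A)\|_w\le\eta$ for all $A\in\mathcal K$.*

**Proof.** Put $\xi_j=\delta k_j$, and let $\Phi$ be the distribution function of $|\xi_1|$. Let $\Psi:[0,1)\to\mathbb R^2$ be a Borel map sending Lebesgue measure to the standard Gaussian law. For any positive integers $m_j$, the formula
$$\theta_j=\Psi\big(\{m_j\Phi(|\xi_j|)\}\big)$$
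defines a seed, where $\{\cdot\}$ denotes the fractional part. Let $X^n,\Theta^n,M^n$ correspond to the hybrid seed
$$\theta^n=(\theta_1,\dots,\theta_n,\theta^0_{n+1},\theta^0_{n+2},\dots).$$
We choose the $m_n$ inductively. In Steps 1 and 2, $n$ is fixed, and bounds written $O(1)$ are uniform in $m_n$, in $A$ and in the index $i$.

*Step 1: the Gaussian part.* With the $Z_j$ computed from $\theta^n$, write
$$X^n=G+\sum_{j\le n}(\xi_jk_j+Z_j),\qquad G=B-\sum_{j\le n}\xi_jk_j+\sum_{j>n}Z_j .$$
The process $G$ is Gaussian and independent of $\xi_1,\dots,\xi_n$. Its covariance is
$$\Gamma=\Big(I-\sum_{j\le n}k_j\otimes k_j+\varepsilon^2\sum_{j>n}w_j^2\,g_j\otimes g_j\Big)+\sum_{j>n}g_j^A\otimes g_j^A .$$
The operator in parentheses is nonnegative and does not depend on $A$. It is a compact perturbation of $I$, and it is injective by (4.1). Hence $\Gamma\ge c_nI$ for some $c_n>0$ independent of $A$.

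Gaussian conditioning gives
$$\varphi_i:=w_i^{-1}\,\mathbb E[\Theta_i^n|G,\xi_1,\dots,\xi_n]=\varphi_i^\circ+\delta^Gv_i,$$
where $w_i\varphi_i^\circ$ is the part of $\Theta_i^n$ that involves $\theta_1,\dots,\theta_n$, and
$$v_i=w_i^{-1}\,\Gamma^{-1}\Big(\sum_{j>n}(I+A)_{ij}\,g_j^A+\mathbf 1_{i>n}\,\varepsilon^2w_i^2g_i\Big).$$
The vector in parentheses has norm at most $3w_i$. Also $\varphi_i^\circ=0$ for $i>n$, since $A$ is triangular. Thus $|v_i|=O(1)$ and $\|\varphi_i\|_4=O(1)$. By the tower property,
$$M^n_{ij}=\Sigma_{ij}-w_iw_j\,\mathbb E\big[\mathbb E[\varphi_i|X^n]\,\mathbb E[\varphi_j|X^n]\big].\tag{4.3}$$

*Step 2: one replacement.* Let $U$ be a further independent uniform variable on $[0,1]$, and put
$$\xi_n'=\operatorname{sgn}(\xi_n)\,\Phi^{-1}\Big(\frac{\lfloor m_n\Phi(|\xi_n|)\rfloor+U}{m_n}\Big),\qquad\zeta=\xi_n'-\xi_n .$$
The sign of $\xi_n$ and the integer and fractional parts of $m_n\Phi(|\xi_n|)$ are independent. So $\xi_n'$ is standard Gaussian and independent of $\theta_n$. As $m_n\to\infty$, $\zeta$ tends to zero almost surely and stays bounded in $L^4$, so $\|\zeta\|_2\to0$.

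The process $B+\zeta k_n$ is a Brownian motion with the same $\xi_1,\dots,\xi_{n-1}$, and it is independent of $(\theta_n,\theta^0_{n+1},\dots)$. Therefore $(X^n+\zeta k_n,\theta^n)$ has the law of $(X^{n-1},\theta^{n-1})$. In particular, $M^{n-1}$ is given by (4.3) with $X^n+\zeta k_n$ in place of $X^n$.

Now condition on $\xi_1,\dots,\xi_n,U$, and apply (F4) to the shift $G\mapsto G+\zeta k_n$. It shows that the laws of
$$\big(X^n,(\theta_j)_{j\le n},(\varphi_i)_i\big)\quad\text{and}\quad\big(X^n+\zeta k_n,(\theta_j)_{j\le n},(\varphi_i+\zeta\langle v_i,k_n\rangle)_i\big)$$
are within $c_n^{-1/2}\,\mathbb E|\zeta|$ in total variation. Apply both parts of Lemma 4.1 to $\varphi_i\pm\varphi_j$, and polarize. By the uniform bounds of Step 1, we can fix $m_n$ so large that, for all $A\in\mathcal K$,
$$\|M^n(A)-M^{n-1}(A)\|_w\le2^{-n}\eta,\tag{4.4}$$
and the laws of $(X^n,(\theta_j)_{j<n})$ and $(X^{n-1},(\theta_j)_{j<n})$ are within $2^{-n}$.

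*Step 3: the limit.* Since $\mathbb E|X^n-X|^2\to0$, the last bound shows that, for each $p$, the law of $(X^n,(\theta_j)_{j\le p})$ converges to that of $(X,(\theta_j)_{j\le p})$ in total variation, uniformly in $A$.

For $n\ge p$, the former law is continuous in $A$ for total variation. Indeed, given $\xi_1,\dots,\xi_n$, the mean of $X^n$ is continuous in $H$ and $\Gamma$ is continuous in trace norm, so (F4) applies. The limit law is therefore continuous in $A$ as well.

For $n\ge p\ge i$, both $\Theta_i^n$ and $\Theta_i$ are within $\gamma\lambda^{-1}w_i(\sum_{j>p}w_j^2)^{1/2}$ in $L^2$ of the same linear function of $(\theta_j)_{j\le p}$, whose coefficients are continuous in $A$. Taking $p$ large, Lemma 4.1 shows that $M_{ij}$ is continuous and that $M^n_{ij}\to M_{ij}$. It remains to sum (4.4). $\square$

**Theorem 4.1.** *An operator $V$ on $H$ is the loss of a filter if and only if it is nonnegative and of trace class, satisfies $\|V\|<1$, and has a trivial germ. In this case,*
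$$\inf\big\{\mathbb E|u|^2:\ \mathcal J_u=I-V\big\}=-\log\det(I-V).$$

**Proof.** Necessity and the lower bound follow from Propositions 3.1 and 3.2. The case $V=0$ is realized by $u=0$. Otherwise we use the construction above.

The matrices $Q$ and $(I+Q)^{-1}-I=-T^*(I+C)^{-1}T$ belong to $\mathfrak A$, since their entries are bounded by $w_iw_j$. Hence
$$\Xi(R)=\Big[\big((I+Q)^{-1}-R\big)^{-1}-Q\Big]^{-1}-I$$
defines a continuous map from a neighborhood of $0$ in $\mathfrak A$ into $\mathfrak A$. It preserves symmetry, and $\Xi(0)=0$. Choose $\eta$ such that $\|\Xi(R)\|_w\le\gamma/3$ whenever $\|R\|_w\le\eta$. Take the seed of Lemma 4.2, and put $R(A)=M(A)-M^0(A)$.

Let $\mathcal T$ be the operation which deletes the entries below the diagonal and halves the diagonal. The map
$$A\longmapsto\mathcal T\big(\Xi(R(A))-AA^T-\varepsilon^2D^2\big)$$
sends $\mathcal K$ into itself, because each of the three terms has norm at most $\gamma/3$. It is continuous for the entrywise topology, since products and inverses are continuous in operator norm. By Schauder's theorem it has a fixed point $A$.

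At this point $\Sigma(A)=I+\Xi(R(A))$. By (4.2), $M^0(A)=(I+Q)^{-1}-R(A)$, that is,
$$M(A)=(I+Q)^{-1}.$$
Since $\theta_j$ is $\mathcal F_{s_j}$-measurable and $\pi_{s_j}Z_j=0$, the perturbation $Z$ is a filter. By Proposition 3.1, its loss is
$$TM(A)T^*=T(I+T^*T)^{-1}T^*=C(I+C)^{-1}=V .$$

It remains to lower the energy. Let $\mathsf K$ be associated to $C$ by (F3), and set
$$Y=X-\mathsf KX=B+u,\qquad u=(I-\mathsf K)Z-\mathsf KB .$$
We have $\delta^Yh=\delta^X((I-\mathsf K^*)h)$ for all $h$. So $Y$ and $X$ generate the same completed sigma-field, and $V_u=V$.

The functional $Z$ is even in $B$, whereas $\mathsf KB$ is odd, so the two terms of $u$ are orthogonal. The covariance of $Z$ is $T\Sigma(A)T^*\le(1+\gamma)C$. By (F3),
$$\begin{aligned}\mathbb E|u|^2&\le(1+\gamma)\Big(\operatorname{tr}\big[(I-\mathsf K)C(I-\mathsf K)^*\big]+\mathbb E|\mathsf KB|^2\Big)\\&=(1+\gamma)\log\det(I+C).\end{aligned}$$
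Finally, $I+C=(I-V)^{-1}$, and $\gamma$ is arbitrarily small. $\square$

**Corollary 4.1.** *For every unit vector $h\in H$ and every $x>0$,*
$$\inf\big\{\langle\mathcal J_uh,h\rangle:\ \mathbb E|u|^2\le x\big\}=e^{-x}.$$

**Proof.** The lower bound is in Proposition 3.1. For small $s>0$, let $h_0$ be the normalization of $h-\pi_sh$. For $j\ge1$, let $h_j$ be a unit vector whose derivative is supported in $[2^{-j}s,2^{1-j}s]$. Take
$$V=\sum_{j\ge0}v_j\,h_j\otimes h_j,$$
with $0<v_0<1-e^{-x}$, and with the other $v_j>0$ so small that $-\log\det(I-V)<x$.

This operator has onset $0$ and a trivial germ, so it is the loss of a filter of energy at most $x$. For this filter, $\langle\mathcal J_uh,h\rangle\le1-v_0\langle h,h_0\rangle^2$. Let $s\to0$ and $v_0\to1-e^{-x}$. $\square$

**Example 4.1.** A nonzero loss has infinite rank. So if the bridge $(B_t-tB_1)$ can be recovered from the output of a filter, then so can $B$.

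**Example 4.2.** Add to the input an independent centered Gaussian perturbation $\int_0^\cdot n_s\,ds$ with covariance $C$. The Fisher information becomes $(I+C)^{-1}$, and the loss has a trivial germ exactly when $C$ has one. If $n$ is a Brownian motion, Blumenthal's law shows that some filter reproduces this information exactly. If $n$ is nonzero, stationary and mean-square continuous, no filter does, because $n_0$ lies in the germ.

## 5. Second application: functionals with a spectral set of bounded cardinality

The Fisher information concerns functionals whose spectral set has one point. For $d$ points, define the *attenuation*
$$\Lambda_d(u)=\sup_{0\ne f\in\mathcal P_d}\frac{\|f\|_2}{\|\mathbb E[f|Y]\|_2}\in[1,\infty].$$
Set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=e^{\operatorname{tow}(n)}$. Brownian scaling transports a filter to any subinterval without changing its energy.

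**Lemma 5.1.** *Let $\xi=\sqrt2B_{1/2}$. There is a constant $c_0$ such that, for every $p\in(0,1/2]$, some filter of energy at most $c_0\log(1/p)$ satisfies $\mathbb P(\mathbb E[\xi|Y]\ne0)\le p$.*

**Proof.** Put $\epsilon=p/4$ and $\hat\xi_t=\mathbb E[\xi|\mathcal G_t]$. On $[0,1/2]$, Corollary 4.1 provides a filter of energy at most $4\log(1/\epsilon)+1$ such that $\|\hat\xi_{1/2}\|_2\le\epsilon^2$.

On $[1/2,1]$, we transmit $\xi$ by linear feedback, in the manner of Schalkwijk and Kailath [11]. With $s=t-1/2$ and $\kappa^2=2\epsilon^{-3}$, put
$$X_s=\kappa\xi s+B_t-B_{1/2},\qquad l_s=\frac{\kappa X_s}{1+\kappa^2s},\qquad\dot u_t=\kappa(\xi-l_s).$$
Then $\mathbb E(\xi-l_s)^2=(1+\kappa^2s)^{-1}$, so this part has energy $\log(1+\epsilon^{-3})$. The linear equation $dX_s=dY_t+\kappa l_s\,ds$ shows that $l_s$ is $\mathcal G_t$-measurable. Hence $\mathbb E(\xi-\hat\xi_1)^2\le\epsilon^3$.

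Let $\vartheta$ be the first zero of the continuous martingale $\hat\xi$ in $[1/2,1]$, with $\vartheta=1$ if there is none. Optional stopping gives $\mathbb E|\hat\xi_\vartheta|=\mathbb E|\hat\xi_{1/2}|\le\epsilon^2$. Since $\vartheta=1$ on $\{\hat\xi_\vartheta\ne0\}$,
$$\mathbb P(\hat\xi_\vartheta\ne0)\le\mathbb P(|\hat\xi_\vartheta|>\epsilon)+\mathbb P(|\xi|\le2\epsilon)+\mathbb P(|\xi-\hat\xi_1|>\epsilon)\le4\epsilon=p .$$

Now switch the drift off after $\vartheta$. The process $\hat\xi$ is a nonanticipative functional of $Y$, so $\vartheta$ can still be read from the new output. This output therefore generates $\mathcal G_\vartheta$ together with the increments of $B$ after $\vartheta$. By the strong Markov property, the conditional expectation of $\xi$ given the new output is $\hat\xi_\vartheta$. $\square$

**Theorem 5.1.**

*(i) Let $u$ be a filter with defect $\Delta$, and let $c$ be an integer such that $\operatorname{tow}(c)\ge20(1+\Delta)$. Then $\Lambda_d(u)\le\operatorname{tow}(d+c)$ for all $d\ge0$.*

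*(ii) There is a filter such that $\Lambda_d(u)\ge\operatorname{tow}(d)$ for all $d\ge0$.*

**Proof.** (i) Let $\Lambda_d^*$ be the supremum of $\Lambda_d$ over all filters of defect at most $\Delta$. Then $\Lambda_0^*=1$. Assume that $\Lambda_d^*<\infty$, and put $L=3^d(\Lambda_d^*)^3$.

Let $a\in\mathcal P_d$ be $\mathcal F_t$-measurable, and let $g=\mathbb E[a|\mathcal G_t]$. Using the stopped filter $\pi_tu$, we get $\|g\|_2\ge\|a\|_2/\Lambda_d^*$. Hölder's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ and (F5) then give
$$\|a\|_2\le L\,\|\mathbb E[a|\mathcal G_t]\|_1 .$$
For $f\in\mathcal P_{d+1}$, the integrand $a_t$ of Lemma 3.1 belongs to $\mathcal P_d$ for almost every $t$. Thus $\|a_t\|_2\le L(\|b_t\|_2+\|f_t\|_2\|r_t\|_2)$, and
$$\frac d{dt}\|f_t\|_2^2=\|a_t\|_2^2\le2L^2\big(\|b_t\|_2^2+\|r_t\|_2^2\,\|f_t\|_2^2\big).$$
Gronwall's lemma yields $\|f\|_2^2\le2L^2e^{2L^2\Delta}\|\mathbb E[f|Y]\|_2^2$. Hence
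$$\Lambda_{d+1}^*\le e^{y_d},\qquad y_d:=(1+\Delta)\,9^d(\Lambda_d^*)^6\ge1 .$$
It follows that $20y_{d+1}\le180\,y_d\,e^{6y_d}\le e^{20y_d}$. By induction, $\Lambda_d^*\le20y_d\le\operatorname{tow}(d+c)$.

(ii) For $j\ge1$, let $I_j=[1-2^{1-j},1-2^{-j}]$ and $p_j=\operatorname{tow}(j)^{-4}/3$. Transport the filter of Lemma 5.1 with $p=p_j$ to $I_j$. This gives a drift $u^j$, an output $Y^j$ and a normalized increment $\xi_j$, all depending only on the increments of $B$ over $I_j$. The events $E_j=\{\mathbb E[\xi_j|Y^j]\ne0\}$ are independent, and $\mathbb P(E_j)\le p_j$. Define
$$u=\sum_{j\ge1}\mathbf 1_{E_1\cap\dots\cap E_{j-1}}\,u^j .$$
With $p_0=1$, its energy is at most
$$c_0\sum_{j\ge1}p_{j-1}\big(4\operatorname{tow}(j-1)+\log3\big)<\infty .$$

Take $f=\xi_1\cdots\xi_d\in\mathcal P_d$, which has norm one. For $j\le d$, the event $E_1\cap\dots\cap E_{j-1}\cap E_j^c$ is determined by $Y$. This event, and the restriction of $Y$ to it, are also determined by $Y^j$ and the increments of $B$ outside $I_j$. Given these variables, the conditional expectation of $f$ is $\mathbb E[\xi_j|Y^j]\prod_{i\le d,\,i\ne j}\xi_i$, which vanishes on the event.

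Consequently, $\mathbb E[f|Y]=0$ outside $E_1\cap\dots\cap E_d$, and
$$\|\mathbb E[f|Y]\|_2^2\le\prod_{j\le d}\mathbb E[\xi_j^2\mathbf 1_{E_j}]\le\prod_{j\le d}\sqrt{3p_j}\le\operatorname{tow}(d)^{-2}.\qquad\square$$

## 6. Real-time estimation, spectral random sets, and further developments

Suppose that a square integrable statistic $\phi(Y)$ is unbiased for $h_t$ at every $h\in H$. Since the $\mathcal E(\delta h)$ are total in $L^2$, we must have $\phi(Y)=B_t$. So exact unbiasedness, as in [8], is limited to the invertible case. Unbiasedness to first order is always possible, and the gap in the spectral inequality of [8] controls its cost.

**Corollary 6.1.** *For every filter and every $t\in[0,1]$, there is a statistic $\hat h_t$, depending only on the observation up to time $t$, such that*
$$\mathbb E[\hat h_t(Y^h)]=h_t+O(|h|^2)\quad\text{as }h\to0,\qquad\mathbb E[\hat h_t(Y)^2]\le t\,e^{\Delta_t}.$$
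*Assume moreover, as in [8], that $\mathbb E\,\mathcal E(-\delta\pi_tu)=1$ and $f_Y=dp_Y/d\mu_W\in L^2(\mu_W)$. Put*
$$\mathfrak g_t=\mathbb E\exp\Big(\int_0^t\dot u_s\,dY_s-\frac12\int_0^t\dot u_s^2\,ds\Big)-\rho_{f_Y}(S\subset[0,t]).$$
*Then*
$$\frac1{\det\mathcal J_{\pi_tu}}\le e^{\Delta_t}\le\big(1+\sqrt{\mathfrak g_t}\big)^4 .$$

**Proof.** The operator $\mathcal J=\mathcal J_{\pi_tu}$ is the identity on $(\pi_tH)^\perp$, and $\mathcal J\ge e^{-\Delta_t}I$. Let $k_s=s\wedge t$ and $l=\mathcal J^{-1}k\in\pi_tH$. Set $\hat h_t(Y)=\mathbb E[\delta l|\mathcal G_t]$. Its second moment is $\langle\mathcal J^{-1}k,k\rangle\le te^{\Delta_t}$, and
$$\mathbb E[\hat h_t(Y^h)]=\mathbb E[\hat h_t(Y)\,\mathcal E(\delta h)]=\langle\mathcal Jl,h\rangle+O(|h|^2)=h_t+O(|h|^2).$$

For the last bound, we may assume $\mathfrak g_t<\infty$. Let $L=1/\mathcal E(-\delta\pi_tu)$, which is the exponential in the definition of $\mathfrak g_t$. Under $d\mathbb Q=L^{-1}d\mathbb P$, the process $Y$ is Brownian up to time $t$. Thus $\bar L:=\mathbb E_{\mathbb Q}[L|\mathcal G_t]$ equals $\mathbb E[f_Y|\mathcal F_t]\circ Y$, and
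$$\mathfrak g_t=\mathbb E_{\mathbb Q}[L^2-\bar L^2]=\mathbb E_{\mathbb Q}[v],\qquad v:=\operatorname{Var}_{\mathbb Q}(L|\mathcal G_t).$$
Moreover, $\mathbb E[L/\bar L|\mathcal G_t]=1+v/\bar L^2\le(1+\sqrt v/\bar L)^2$. By (F2) and Jensen's inequality,
$$\frac{\Delta_t}2=\mathbb E\log\frac L{\bar L}\le2\log\big(1+\mathbb E_{\mathbb Q}\sqrt v\big)\le2\log\big(1+\sqrt{\mathfrak g_t}\big).\qquad\square$$

When $\mathfrak g_t=0$, this statistic is the unbiased estimator of [8].

Following [8], the *spectral random set* of a law $\nu$ with square integrable density is the random set distributed according to the normalized spectral measure of $d\nu/d\mu_W$.

**Corollary 6.2.** *If $f\in L^2(\mu_W)$ and $\mathbb E[f|Y]=0$, then, with $c$ as in Theorem 5.1,*
$$\rho_f(\operatorname{Card}S>d)\ge\frac{\|f\|_2^2}{1+\operatorname{tow}(d+c)^2}\qquad\text{for all }d.$$
*In particular, every filter is injective on the input laws with square integrable density whose spectral random set has bounded cardinality.*

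**Proof.** Write $f=f'+f''$, where $f'$ is the projection of $f$ on $\mathcal P_d$. Since $\mathbb E[f'|Y]=-\mathbb E[f''|Y]$, we have $\|f'\|_2\le\Lambda_d(u)\|f''\|_2$. The bound follows, because $\|f''\|_2^2=\rho_f(\operatorname{Card}S>d)$. If two input laws have the same image under $F^u$, apply it to the difference of their densities. $\square$

**Remark 6.1.** Three points are left open. We do not determine for which $V$ the infimum in Theorem 4.1 is attained. We do not show that the filters of Sections 4 and 5 can be chosen to satisfy the two additional hypotheses of Corollary 6.1. Finally, although the height of the tower in Theorem 5.1 is optimal up to an additive constant, we do not prove this for the tail bound of Corollary 6.2.
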